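\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sy}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\Ev}{\mathcal E_n}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{A sharp higher-order power envelope for tests of circular reflective symmetry about a known direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ley and Verdebout (2014) showed that a studentized sine moment gives a first-order optimal test of circular symmetry about a known direction against $k$-sine-skewed alternatives. We determine how much power this test leaves unused once it is calibrated by sign changes. The benchmark is the maximin power of all level-$\alpha$ tests, similar or not, which may be tailored to the base density and to the size of the local alternative. For fixed $k$ and every fixed unimodal base density, we obtain an exact asymptotic equivalent of the gap. Under a monotonicity condition met by the von Mises, cardioid and wrapped Cauchy densities, the gap is an explicit positive multiple of $n^{-2}$. No test makes it of smaller order at two different sizes of local alternative. If the base density is strictly unimodal and the skewness is small enough, no level-$\alpha$ test reaches a prescribed power with two observations fewer. When the base density has flat or nearly flat parts, unimodality of the null hypothesis can be exploited. The gap is then governed by an isotonic regression, and every exponent between $1$ and $2$ occurs.
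\end{abstract}

\noindent Keywords: Circular statistics, deficiency, higher-order efficiency, least favourable distribution, randomization tests, skewed distributions, unimodality

\section{Introduction}

A test is locally and asymptotically optimal when the difference between its power and the best attainable power tends to zero. This says nothing about the speed of convergence. As Hodges and Lehmann (1970) stressed, a first-order optimal test may need many more observations than a competitor, and the number may grow with the sample size. Whether such a test is worth refining can only be decided at higher order.

We study this question for the tests of circular reflective symmetry of Ley and Verdebout (2014), whose case $k=2$ is the test of Pewsey (2004). They are based on the studentized $k$th sine moment about the known centre. Their distinctive property is that the same statistic is first-order optimal against the $k$-sine-skewed version (Umbach and Jammalamadaka 2009, Abe and Pewsey 2011) of every regular unimodal base density. Later work treats an unknown centre (Ameijeiras-Alonso \emph{et al.}\ 2021) and the torus (Anastasiou \emph{et al.}\ 2025). The latter paper also gives $O(n^{-1/2})$ bounds on the approximation of the null distribution. In all three papers, the optimality statements are of first order.

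Outside directional statistics, three lines of work are close to ours.
\begin{itemize}
\item Lehmann and Stein (1949) obtain most powerful similar tests of invariance hypotheses by conditioning. Lehmann and Stein (1948) show, with a one-point least favourable distribution, that non-similar tests can beat Student's test.
\item Albers \emph{et al.}\ (1976) use conditional Edgeworth expansions to expand, to order $n^{-1}$, the power of rank and permutation tests of symmetry against shifts.
\item In regular parametric models, efficient tests typically lose power of order $n^{-1}$, in proportion to the squared statistical curvature (Efron 1975, Pfanzagl 1979). Bickel \emph{et al.}\ (1981) explain why the loss is quadratic in the difference between the test statistic and the log-likelihood ratio.
\end{itemize}

Our aim is to find the exact distance between the sine-moment test and the best test that is valid under the nonparametric null hypothesis. For the usual base densities, an expansion to order $n^{-1}$ cannot detect this distance. After calibration by sign changes, the test is within order $n^{-2}$ of the power envelope, and we compute the constant. We also prove that no test attains a smaller order at two different sizes of local alternative. Both statements cover all level-$\alpha$ tests, with no assumption of similarity or regularity.

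The null hypothesis of Ley and Verdebout consists of \emph{unimodal} symmetric densities, a restriction that their test does not use. Our formula shows exactly what the restriction is worth. For the usual base densities it is worth nothing, even at order $n^{-2}$. For densities with flat or nearly flat parts it can give a gain of any order $n^{-a}$ with $1\le a<2$. To our knowledge, neither the $n^{-2}$ envelope nor this effect of a shape constraint has been obtained before.

The proofs borrow the conditioning and least favourable distribution ideas of Lehmann and Stein, and the conditional expansions of Albers \emph{et al.} The main step is the construction of a matching pair: a null density, obtained by projection, that bounds the power of every test, and a non-similar test of finite-sample level $\alpha$ that attains the bound up to a negligible error.

Section~\ref{sec:model} introduces the model and the envelope, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:uni} examines the role of unimodality and the consequences for sample sizes. Section~\ref{sec:lower} gives the lower bound for arbitrary tests. Section~\ref{sec:num} evaluates the constants in an example, Section~\ref{sec:fc} contains final comments, and the proofs are in the Appendix.

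\section{$k$-sine-skewed distributions and the power envelope}\label{sec:model}

\subsection{The model and the null classes}

We take the known centre to be $0$. Let $\Sy$ be the class of even densities on $[-\pi,\pi]$, and $\F$ the subclass of those that are positive a.e.\ and nonincreasing on $[0,\pi]$. Fix an integer $k\ge1$, a level $\alpha\in(0,1)$ and a base density $f_0\in\F$. No smoothness of $f_0$ is assumed. The observations $X_1,\ldots,X_n$ are i.i.d., and the alternatives are the densities
\begin{equation}\label{alt}
f_0(x)\{1\pm\lambda S(x)\},\qquad S(x):=\sin(kx),\quad 0<\lambda<1.
\end{equation}
We write $\E_g$ for expectation when the observations have density $g$, and $\E:=\E_{f_0}$. Put $S_i:=S(X_i)$ and
\[
\Gamma:=\E S^2,\qquad \kappa_4:=\frac{\E S^4}{\Gamma^2},\qquad \kappa_6:=\frac{\E S^6}{\Gamma^3},\qquad s:=\frac{S^2}{\Gamma}-1.
\]
Since $|S|$ has a continuous distribution, the Cauchy--Schwarz inequality gives $\E s^2=\kappa_4-1>0$ and $\kappa_6>\kappa_4^2$. Local alternatives are parametrized by $\lambda=\tau(n\Gamma)^{-1/2}$, $\tau>0$.

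The null class $\G$ is one of $\{f_0\}$, $\F$ and $\Sy$. A test $\phi$ has \emph{level $\alpha$ on $\G$} if $\E_g\phi\le\alpha$ for all $g\in\G$, at the sample size considered. This constraint passes to $L^1$ limits, so requiring strict monotonicity of the null densities in $\F$ would not change it. Let $\Pi_n(\phi,\lambda)$ be the smaller of the powers of $\phi$ at the two densities \eqref{alt}. The \emph{power envelope} is
\[
\Pi_n^*(\G,\lambda):=\sup\{\Pi_n(\phi,\lambda):\phi\text{ has level $\alpha$ on }\G\}.
\]
The competing tests may depend on $f_0$, $k$ and $\lambda$.

\subsection{The studentized test and its exact calibration}

Let $\Phi$ be the standard normal distribution function, $z_{a}$ its upper $a$-quantile and $z:=z_{\alpha/2}$. The test $\phi^*$ of Ley and Verdebout rejects when
\[
Q:=\Big|\sum_{i=1}^nS_i\Big|\Big/\Big(\sum_{i=1}^nS_i^2\Big)^{1/2}
\]
exceeds $z$. Its limiting power is $\beta(\tau):=\Phi(\tau-z)+\Phi(-\tau-z)$, and
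\[
\beta'(\tau)=2\Phi'(z)e^{-\tau^2/2}\sinh(\tau z)>0.
\]
A comparison at higher order requires equal levels. We therefore use the test $\phi^\circ$ that rejects for large values of the same statistic $Q$, with the critical value taken from the $2^n$ samples $(\pm X_1,\ldots,\pm X_n)$ and the usual randomization on the boundary. It has size exactly $\alpha$ under every $g\in\Sy$, and it depends on neither $f_0$ nor $\lambda$.

\subsection{Conditioning on the distances to the centre}\label{sec:cond}

Let $A:=(|X_1|,\ldots,|X_n|)$ and $\varepsilon_i:={\rm sign}(S_i)$. Almost surely, $(A,\varepsilon)$ determines the sample. For $v\in\R^n$, let $\PP^v$ be the law of independent signs with means $\tanh v_i$, and $\E^v$ the corresponding expectation. Put
\[
p_i:=\lambda|S_i|,\qquad b_i:=\artanh p_i.
\]
Under any $g\in\Sy$, the conditional law of $\varepsilon$ given $A$ is $\PP^0$. Under \eqref{alt} it is $\PP^{\pm b}$, and $A$ has the same law as under $f_0$. The likelihood ratio of $(\PP^b+\PP^{-b})/2$ to $\PP^0$ is
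\begin{equation}\label{LR}
L:=\cosh\langle b,\varepsilon\rangle\Big/\prod_{i=1}^n\cosh b_i .
\end{equation}
Let $\ell_A(a)$ be the upper $a$-quantile of $L$ under $\PP^0$. By the Neyman--Pearson lemma, the largest average conditional power at conditional level $a$ is the concave function $B_A(a):=\int_0^a\ell_A(a')\,da'$. It is attained by rejecting for large $|\langle b,\varepsilon\rangle|$, and this test has the same power under $\PP^b$ and $\PP^{-b}$. Hence
\begin{equation}\label{env}
\Pi_n^*(\G,\lambda)=\sup\big\{\E B_A(a(A)):\ 0\le a(\cdot)\le1,\ \E_g\,a(A)\le\alpha\text{ for all }g\in\G\big\}.
\end{equation}
There are thus two ways of improving $\phi^\circ$. One is to replace its weights $p_i$ by $b_i$. The other is to let the conditional level depend on $A$.

\section{The distance to the envelope}\label{sec:main}

Associate with $\G$ a cone $\K$ of nonnegative even functions. For $\G=\{f_0\}$ it consists of the nonnegative multiples of $f_0$, for $\G=\F$ of the functions nonincreasing on $[0,\pi]$, and for $\G=\Sy$ of all nonnegative even functions. Define
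\[
\gamma_1:=\frac\tau2\{z\tanh(\tau z)-\tau\},
\]
\begin{equation}\label{dn}
\delta_n^2:=\inf\big\{\E(\gamma_1s-\psi)^2:\ f_0(1+\psi/n)\in\K\big\},\qquad d_n:=\frac{\delta_n^2}{\tau^2\tanh^2(\tau z)},
\end{equation}
\begin{equation}\label{D}
D:=\frac{\tau^4}{9}(\kappa_6-\kappa_4^2)+\frac{z^2}{32}\Big(1-\frac{2\tau z}{\sinh(2\tau z)}\Big)^2(\kappa_4-1)^2>0.
\end{equation}
For $\G=\F$, the problem \eqref{dn} is the antitonic regression of $f_0(1+\gamma_1s/n)$ on $[0,\pi]$ with weight $1/f_0$ (see Robertson \emph{et al.}\ 1988).

\begin{theor}\label{main}
Fix $k\ge1$, $\alpha\in(0,1)$, $f_0\in\F$ and $\G\in\{\{f_0\},\F,\Sy\}$, and let $\lambda=\tau(n\Gamma)^{-1/2}$. As $n\to\infty$, the following hold uniformly for $\tau$ in compact subsets of $(0,\infty)$.

\noindent(i) The gap to the envelope satisfies
\[
\Pi_n^*(\G,\lambda)-\Pi_n(\phi^\circ,\lambda)=\frac{\tau\beta'(\tau)}{2n}\Big(d_n+\frac Dn\Big)(1+o(1)).
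\]
(ii) For each fixed integer $j\geq1$,
\[
\Pi_{n+j}(\phi^\circ,\lambda)-\Pi_n(\phi^\circ,\lambda)=\frac{\tau\beta'(\tau)}{2n}\,(j+o(1)).
\]
(iii) The test with the Gaussian critical value satisfies
\[
\Pi_n(\phi^\circ,\lambda)-\Pi_n(\phi^*,\lambda)=\frac{\tau\beta'(\tau)}{2n}\Big(\frac{\kappa_4(z^3-3z)\coth(\tau z)}{6\tau}+o(1)\Big).
\]
\end{theor}

By part (ii), the common factor $\tau\beta'(\tau)/(2n)$ is the power contributed by one observation. Part (i) thus expresses the possible improvement as $d_n+D/n$ observations. The first term of $D$ comes from changing the weights. The second term of $D$, and $d_n$, come from varying the conditional level. Part (iii) reflects the size error of $\phi^*$, which is slightly conservative when $z>\sqrt3$ and slightly liberal when $z<\sqrt3$.

The reason for the small gap is as follows. The quadratic term of the log-likelihood involves $\sum_iS_i^2$, and its fluctuations cause the familiar loss of order $n^{-1}$ when $f_0$ is known. But $S^2$ is even. Perturbing $f_0$ in the direction $s$ produces another symmetric density, under which a valid test must also keep its level. The quantity $\delta_n$ measures how far the required perturbation lies outside the null class.

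\section{The role of unimodality}\label{sec:uni}

The usual base densities satisfy the following condition.

\medskip
\noindent Assumption (B). For some $c>0$, the map $x\mapsto\log f_0(x)-c\cos x$ is nonincreasing on $(0,\pi)$.
\medskip

\noindent For a continuously differentiable positive density with score $\varphi_{f_0}:=-f_0'/f_0$, this means $\varphi_{f_0}(x)\ge c\sin x$ on $(0,\pi)$. The von Mises, cardioid and wrapped Cauchy scores are respectively
\[
\kappa\sin x,\qquad \frac{\ell\sin x}{1+\ell\cos x},\qquad \frac{2\rho\sin x}{1+\rho^2-2\rho\cos x},
\]
with $\kappa>0$ and $\ell,\rho\in(0,1)$, so all three satisfy (B).

\begin{Prop}\label{prop}
In the setting of Theorem~\ref{main}, the following hold. Parts (i)--(iii) are uniform for $\tau$ in compact subsets of $(0,\infty)$, and $\tau$ is fixed in parts (iv) and (v).

\noindent(i) We always have $d_n\le\bar d(\tau):=(\kappa_4-1)\{\tau\coth(\tau z)-z\}^2/4$, with equality if $\G=\{f_0\}$.

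\noindent(ii) If $\G=\Sy$, or if $\G=\F$ and (B) holds, then $d_n=0$ for all large $n$.

\noindent(iii) If $\G=\F$ and $f_0$ is strictly decreasing on $(0,\pi)$, then $d_n\to0$.

\noindent(iv) If $\G=\F$ and $f_0$ is constant on an open interval of $(0,\pi)$ on which $\gamma_1s$ is strictly increasing, then $\liminf_n d_n>0$.

\noindent(v) Let $\G=\F$, $r>0$, and $x_0\in(0,\pi)$ with $\gamma_1s'(x_0)>0$. Suppose that $f_0$ is positive and continuously differentiable, and that $\varphi_{f_0}(x)$ lies between two positive multiples of $|x-x_0|^r\sin x$ on $(0,\pi)$. Then $d_n\asymp n^{-3/r}$.
\end{Prop}

Part (i) is what the parametric theory leads one to expect, since $\kappa_4-1$ is the squared curvature, in the sense of Efron (1975), of the family \eqref{alt} at $\lambda=0$. Part (ii) gives, for the null hypothesis of Ley and Verdebout and any base density satisfying (B),
\begin{equation}\label{headline}
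\lim_{n\to\infty}n^2\{\Pi_n^*(\F,\lambda)-\Pi_n(\phi^\circ,\lambda)\}=\tfrac12\,\tau\beta'(\tau)D .
\end{equation}
The same limit holds with $\Sy$ in place of $\F$, for every $f_0\in\F$.

Parts (iv) and (v) show that (B) cannot simply be dropped from \eqref{headline}. The derivative $s'(x)=k\sin(2kx)/\Gamma$ takes both signs on $(0,\pi)$, so densities of both kinds exist whenever $\gamma_1\ne0$. The gap is of exact order $n^{-1}$ in case (iv), and of exact order $n^{-1-3/r}$ in case (v) with $r>3$. All exponents in $[1,2]$ therefore occur.

We now translate these results into sample sizes. Fix a target power $\beta_0\in(\alpha,1)$ and let $\tau_0>0$ solve $\beta(\tau_0)=\beta_0$. Let $N^*(\lambda)$ and $N^\circ(\lambda)$ be the least $n$ for which $\Pi_n^*(\G,\lambda)\ge\beta_0$ and $\Pi_n(\phi^\circ,\lambda)\ge\beta_0$, respectively.

\begin{cor}\label{cor}
Fix $k$, $\alpha$, $\beta_0$ and $f_0\in\F$. If $\G=\Sy$, or if $\G=\F$ and $f_0$ is strictly decreasing on $(0,\pi)$, then for all sufficiently small $\lambda>0$,
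\[
N^*(\lambda)\le N^\circ(\lambda)\le N^*(\lambda)+1.
\]
For any of the three null classes, the same holds with $1+\lfloor\bar d(\tau_0)\rfloor$ in place of $1$.
\end{cor}

\section{A lower bound for arbitrary tests}\label{sec:lower}

The tests that approach the envelope in the proof of Theorem~\ref{main} depend on $\tau$. One might hope that a single, more elaborate test would remove the $n^{-2}$ term for all $\tau$. This is impossible even for two values, and even if the test may depend on $f_0$.

\begin{theor}\label{lower}
Fix $k\ge1$, $\alpha\in(0,1)$, $f_0\in\F$, $\G\in\{\{f_0\},\F,\Sy\}$ and $0<\tau_1<\tau_2$, and let $\lambda_j:=\tau_j(n\Gamma)^{-1/2}$. There is $c>0$ such that, for all large $n$, every test $\phi$ of level $\alpha$ on $\G$ satisfies
\[
\max_{j=1,2}\{\Pi_n^*(\G,\lambda_j)-\Pi_n(\phi,\lambda_j)\}\ge c\,n^{-2}.
\]
\end{theor}

Suppose that $\G=\Sy$, or that $\G=\F$ and (B) holds. Then the smallest possible worst-case gap over a nondegenerate compact interval of values of $\tau$ is of exact order $n^{-2}$, and $\phi^\circ$ attains this order.

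\section{A numerical illustration}\label{sec:num}

Take $\alpha=0.05$ and limiting power $0.8$, so that $z\approx1.96$ and $\tau\approx2.80$. For a cardioid base density and any $k$, the even moments of $S$ are those under the uniform law. Hence $\kappa_4=3/2$ and $\kappa_6=5/2$. The asymptotic costs, in observations, are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Comparison & Cost\\
\hline
$\phi^*$ against $\phi^\circ$ & $0.15$\\
$\phi^\circ$ against the best test valid under $f_0$ only & $0.09$\\
$\phi^\circ$ against the best test valid on $\F$ & $1.74/n$\\
\hline
\end{tabular}
\end{center}
The limit in \eqref{headline} is about $0.68$. These figures are values of the asymptotic constants, not finite-sample bounds.

\section{Final comments}\label{sec:fc}

For the usual base densities, the only improvement of order $n^{-1}$ available for the test of Ley and Verdebout is to correct its critical value. After that correction, a different statistic or a non-similar construction can gain only order $n^{-2}$, and no single test can realize all of this gain.

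Our results concern a known centre, unrounded observations and the full sign-change distribution. They hold for fixed $k$, $\alpha$ and $f_0$, and we do not claim that the remainders are uniform over $\F$. The argument relies on the conditional likelihood ratio \eqref{LR} being free of $f_0$, so it does not extend directly to an unknown centre.

\appendix

\section{Proof of Theorem~\ref{main}}

Throughout, $n$ is large and $\tau$ lies in a fixed compact subset of $(0,\infty)$. We fix an interval $I=[\alpha-\eta,\alpha+\eta]\subset(0,1)$ with $\eta>0$. Positive constants $c,C$ may change from line to line. All $O$ and $o$ terms are uniform in $\tau$, in $a\in I$, and in the samples belonging to the event $\Ev$ of Lemma~\ref{good}. A bar denotes a sample mean, and $\xi:=\bar s$.

\subsection{The least favourable density}

\begin{lem}\label{proj}
The infimum in \eqref{dn} is attained at an even function $\psi_n$ with $|\psi_n|\le C$. Let $h_n:=\gamma_1s-\psi_n$, and let $g_n$ be the density proportional to $f_0(1+\psi_n/n)$. Then $g_n\in\G$, and
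\begin{equation}\label{kkt}
\E_{g_n}h_n=0,\qquad \E_gh_n\le0\quad(g\in\G),\qquad \E h_n=-\frac{\E[h_n\psi_n]}{n}=O\Big(\frac{\delta_n}n\Big).
\end{equation}
\end{lem}

\begin{proof}
The admissible $\psi\in L^2(f_0)$ form a nonempty closed convex set, so the projection $\psi_n$ of $\gamma_1s$ exists. Let $M:=\sup|\gamma_1s|<n$. The cone $\K$ contains $f_0(1\pm M/n)$ and is closed under pointwise maxima and minima. Truncating $\psi_n$ to $[-M,M]$ therefore preserves admissibility and does not increase the distance. By uniqueness, $|\psi_n|\le M$, and so $g_n\in\G$.

Put $q_n:=f_0(1+\psi_n/n)$. The projection inequality reads $\int h_n(q-q_n)\le0$ for all $q\in\K$ with $q/f_0\in L^2(f_0)$. Taking $q=0$ and $q=2q_n$ gives $\int h_nq_n=0$, which yields the first and third assertions. Taking $q=\min(g,jf_0)$ and letting $j\to\infty$ gives the second.
\end{proof}

\subsection{Conditional expansions}

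For $w,v\in\R^n$, let $m=m(w,v)\in\R^{10}$ list the sums $\sum_iw_i^jv_i^l$ with $j\ge1$, $l\ge0$ and $j+l\in\{4,6\}$. Define
\[
q_4(t):=-\frac1{12}\sum_i\{(v_i+{\rm i}tw_i)^4-v_i^4\},\qquad q_6(t):=\frac1{45}\sum_i\{(v_i+{\rm i}tw_i)^6-v_i^6\}.
\]
These are polynomials in ${\rm i}t$ without constant term, whose coefficients are linear in $m$. Let $H(\cdot,m)$ be the function vanishing at $-\infty$ whose derivative has Fourier transform
\[
e^{-t^2/2}(1+q_4+q_6+q_4^2/2).
\]
Then $H(x,m)-\Phi(x)$ is $\Phi'(x)$ times a polynomial in $(x,m)$ that vanishes at $m=0$.

\begin{lem}\label{edge}
Suppose that $\|w\|=1$, that $\max_i(|w_i|+|v_i|)\le Cn^{-1/2}$, and that
\begin{equation}\label{nonlat}
\sum_i\sin^2(tw_i)\ge c\min(t^2,n)\qquad(|t|\le n^3).
\end{equation}
Put $W:=\langle w,\varepsilon\rangle$ and $\mu:=\langle w,v\rangle$. Then, with constants depending only on $c$, $C$ and $I$:

\noindent(a) $\sup_x|\PP^v(W\le x)-H(x-\mu,m)|=O(n^{-3})$.

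\noindent(b) For $a\in I$, the test that rejects for large $|W|$ and has size $a$ under $\PP^0$ has critical value $x(a,m)+O(n^{-3})$ and power $\Psi(a,\mu,m)+O(n^{-3})$ under $\PP^{\pm v}$. The functions $x$ and $\Psi$ do not depend on $n$ and are smooth for $m$ near $0$. The function $x$ depends on $m$ only through $\sum_i w_i^4$ and $\sum_i w_i^6$. Finally, $x(a,0)=z_{a/2}$ and $\Psi(a,\mu,0)=\Phi(\mu-z_{a/2})+\Phi(-\mu-z_{a/2})$.
\end{lem}

\begin{proof}
(a) We have $\E^ve^{{\rm i}tW}=\prod_i\cosh(v_i+{\rm i}tw_i)/\cosh v_i$. Near $0$ in the complex plane, $\log\cosh y=y^2/2-y^4/12+y^6/45+\cdots$, and the remainder has derivative $O(|y|^7)$. For $|t|\le n^{1/8}$, the logarithm of the characteristic function is therefore
\[
{\rm i}t\mu-t^2/2+q_4+q_6+O\big(n^{-3}|t|(1+|t|)^7\big).
\]
Here $q_4=O(n^{-1}|t|(1+|t|)^3)$ and $q_6=O(n^{-2}|t|(1+|t|)^5)$. Exponentiating gives
\[
\E^ve^{{\rm i}tW}=e^{{\rm i}t\mu-t^2/2}\big\{1+q_4+q_6+q_4^2/2+O\big(n^{-3}|t|(1+|t|)^{11}\big)\big\}.
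\]
For $n^{1/8}\le|t|\le n^3$, condition \eqref{nonlat} gives
\[
|\E^ve^{{\rm i}tW}|^2=\prod_i\Big(1-\frac{\sin^2(tw_i)}{\cosh^2v_i}\Big)\le e^{-cn^{1/4}},
\]
and the approximating transform is also $O(e^{-cn^{1/4}})$. Esseen's smoothing inequality (Feller 1971, Section XVI.3) bounds the distance in (a) by a constant times the sum of $n^{-3}\sup|\partial_xH|$ and the integral over $|t|\le n^3$ of the absolute difference of the transforms divided by $|t|$. Both are $O(n^{-3})$.

(b) Let $m^0:=m(w,0)$, which is obtained from $m$ by setting the entries with $l>0$ to zero. By (a), both $\PP^0(|W|>x)$ and $\PP^0(|W|\ge x)$ equal $2\{1-H(x,m^0)\}+O(n^{-3})$ for $x>0$. Define $x(a,m)$ near $z_{a/2}$ by $2\{1-H(x,m^0)\}=a$, using the implicit function theorem. Since $m=O(1/n)$, the true critical value is $z_{a/2}+O(1/n)$. In that region $\partial_xH$ is bounded away from zero, so the critical value is $x(a,m)+O(n^{-3})$. Now apply (a) again, with
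\[
\Psi(a,\mu,m):=1-H(x(a,m)-\mu,m)+H(-x(a,m)-\mu,m).\qedhere
\]
\end{proof}

Put $\Delta:=p-b$, so that $\Delta_i=-p_i^3/3+O(n^{-5/2})$, and let
\[
w(\vartheta):=(b+\vartheta\Delta)/\|b+\vartheta\Delta\|.
\]
The weights $w(0)$ give the conditionally most powerful test, while $Q=|\langle w(1),\varepsilon\rangle|$.

\begin{lem}\label{good}
There is an event $\Ev$, determined by $A$ and of probability $1-O(n^{-5})$ under $f_0$, on which the following hold.

\noindent(a) The sample means of $S^2$, $S^4$, $S^6$, $\psi_n$ and $\psi_n^2$ are within $n^{-1/2}\log n$ of their expectations.

\noindent(b) For $\vartheta\in\{0,1,\pm n^{-1/4}\}$, the pair $(w(\vartheta),b)$ satisfies the hypotheses of Lemma~\ref{edge}, with constants independent of $n$ and $\tau$.
\end{lem}

\begin{proof}
Part (a) follows from Hoeffding's inequality. For (b), write $b_i+\vartheta\Delta_i=\lambda F(|S_i|)$, where
\[
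F(y):=(1-\vartheta)\lambda^{-1}\artanh(\lambda y)+\vartheta y.
\]
We have $F(0)=0$ and $F'=1+O(1/n)$ on $[0,1]$. On the event in (a), $w_i(\vartheta)=F(|S_i|)/(\hat\sigma\sqrt n)$ with $\hat\sigma^2\to\Gamma$. This gives $\max_i|w_i(\vartheta)|\le Cn^{-1/2}$, and hence \eqref{nonlat} for $|t|\le\pi\sqrt n/(2C)$. It remains to show, for a fixed $t_0>0$, that
\begin{equation}\label{grid}
\inf_{t_0\le t\le n^3}\ \frac1n\sum_i\sin^2(tF(|S_i|))\ge c
\end{equation}
with the required probability.

The variable $|S|$ has a density, so $\sup_{t\ge t_0}|\E e^{2{\rm i}t|S|}|<1$. Since $F$ tends to the identity in $C^1[0,1]$, the law of $F(|S|)$ tends to that of $|S|$ in total variation. (Approximate the density in $L^1$ by a continuous function and change variables.) Hence $\E\sin^2(tF(|S|))\ge4c$ for some $c>0$, all $t\ge t_0$ and all large $n$. The average in \eqref{grid} is $2$-Lipschitz in $t$. Hoeffding's inequality on a grid of mesh $c/2$ then shows that \eqref{grid} fails with probability $O(n^3e^{-c'n})$ for some $c'>0$.
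\end{proof}

On $\Ev$ we have $\xi=O(n^{-1/2}\log n)$ and
\begin{equation}\label{moments}
\|b\|^2=\tau^2(1+\xi)+\frac{2\tau^4\kappa_4}{3n}+o\Big(\frac1n\Big),\qquad
\sum_i\log\cosh b_i=\frac{\tau^2(1+\xi)}2+\frac{\tau^4\kappa_4}{4n}+o\Big(\frac1n\Big).
\end{equation}
Moreover, for $|\vartheta|\le1$, the entries of $m(w(\vartheta),b)$ equal $\tau^l\kappa_4/n+o(1/n)$ when $j+l=4$, and are $O(n^{-2})$ when $j+l=6$.

\subsection{The gain from changing the weights}

\begin{lem}\label{weights}
We have
\[
\E B_A(\alpha)-\Pi_n(\phi^\circ,\lambda)=\frac{\beta'(\tau)\tau^5(\kappa_6-\kappa_4^2)}{18n^2}+o(n^{-2}).
\]
\end{lem}

\begin{proof}
Work on $\Ev$, and let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $b$. Its coordinates are $O(n^{-3/2})$, and
\[
\|\Delta_\perp\|^2=\|\Delta\|^2-\frac{\langle\Delta,b\rangle^2}{\|b\|^2}=\frac{\tau^6(\kappa_6-\kappa_4^2)}{9n^2}+o(n^{-2}).
\]
Uniformly for $|\vartheta|\le1$,
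\[
w_i(\vartheta)=w_i(0)+\vartheta\frac{\Delta_{\perp,i}}{\|b\|}+O(n^{-5/2}),\qquad m(w(\vartheta),b)=m(w(0),b)+\vartheta m'+O(n^{-3}),
\]
where $m'=O(n^{-2})$ does not depend on $\vartheta$. The identity
\[
\langle w(\vartheta),b\rangle^2=\|b\|^2-\vartheta^2\|b\|^2\|\Delta_\perp\|^2/\|b+\vartheta\Delta\|^2
\]
gives $\langle w(\vartheta),b\rangle=\|b\|-\vartheta^2\|\Delta_\perp\|^2/(2\|b\|)+O(n^{-3})$.

Let $P(\vartheta)$ be the conditional power of the test of conditional size $\alpha$ with weights $w(\vartheta)$. By Lemma~\ref{edge}(b) and Taylor's formula, for $\vartheta\in\{1,\pm n^{-1/4}\}$,
\[
P(\vartheta)=P(0)+\vartheta C_1-\vartheta^2C_2+O(n^{-3}),\qquad C_2=\{\beta'(\tau)+o(1)\}\frac{\|\Delta_\perp\|^2}{2\|b\|},
\]
where $C_1$ and $C_2$ do not depend on $\vartheta$.

The value $P(0)=B_A(\alpha)$ is maximal. Taking $\vartheta=\pm n^{-1/4}$ therefore forces $|C_1|\le n^{-1/4}C_2+O(n^{-11/4})=o(n^{-2})$. Hence $P(0)-P(1)=C_2+o(n^{-2})$. Take expectations, noting that $\Ev^c$ contributes $O(n^{-5})$.
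\end{proof}

\subsection{The gain from varying the conditional level}

Define
\[
\Lambda(a,\xi):=-\tfrac12\tau^2(1+\xi)+\log\cosh\big(\tau z_{a/2}\sqrt{1+\xi}\big).
\]
Direct differentiation gives $\partial_\xi\Lambda(\alpha,0)=\gamma_1$ and
\[
\gamma_2:=\tfrac12\partial_\xi^2\Lambda(\alpha,0)=-\frac{\tau z\tanh(\tau z)}8\Big(1-\frac{2\tau z}{\sinh(2\tau z)}\Big)<0,
\]
\[
\varrho:=-\partial_a\Lambda(\alpha,0)=\frac{\tau\tanh(\tau z)}{2\Phi'(z)}>0.
\]
With $\ell_0:=e^{\Lambda(\alpha,0)}=e^{-\tau^2/2}\cosh(\tau z)$, we also have
\begin{equation}\label{const}
\frac{\ell_0}{2\varrho}=\frac{\beta'(\tau)}{2\tau\tanh^2(\tau z)}.
\end{equation}
Introduce the functions of $A$
\[
R:=\prod_{i=1}^n\frac{g_n(X_i)}{f_0(X_i)},\qquad Y:=\bar h_n-\E h_n+\gamma_2\Big(\xi^2-\frac{\kappa_4-1}n\Big).
\]
Both are bounded by a constant, because $|\psi_n|\le C$. On $\Ev$ we have $Y=O(n^{-1/2}\log n)$.

\begin{lem}\label{lagr}
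There are constants $\nu_n=\ell_0+o(1)$ such that the concave function
\[
J(u):=B_A(\alpha+u)-B_A(\alpha)-\nu_nRu,\qquad -\alpha\le u\le1-\alpha,
\]
satisfies, on $\Ev$ and uniformly for $|u|\le n^{-1/4}$,
\begin{equation}\label{J}
J(u)=\ell_0\big(Yu-\tfrac12\varrho u^2\big)+o(Y^2+u^2+n^{-2}).
\end{equation}
Moreover, on $\Ev$,
\begin{equation}\label{supJ}
\sup_uJ(u)\le\frac{\ell_0Y^2}{2\varrho}+o(Y^2+n^{-2}),\qquad J(u)\le-c\quad\text{when }\alpha+u\notin I.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{LR}, Lemma~\ref{edge}(b), \eqref{moments} and the expansion of $m$ that follows it,
\begin{equation}\label{slope}
\log\ell_A(a)=\Lambda(a,\xi)+\Lambda_1(a)/n+o(1/n)\qquad(a\in I),
\end{equation}
where $\Lambda_1$ is a nonrandom smooth function of $(a,\tau)$. Since $\xi^3=o(1/n)$, for $|u|\le n^{-1/4}$ this becomes
\[
\log\ell_A(\alpha+u)=\log\ell_0+\Lambda_1(\alpha)/n+\gamma_1\xi+\gamma_2\xi^2-\varrho u+o(|u|+1/n).
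\]
On the other hand, Lemma~\ref{good}(a) gives
\[
\log R=\sum_i\log\Big(1+\frac{\psi_n(X_i)}n\Big)-n\log\Big(1+\frac{\E\psi_n}n\Big)=\bar\psi_n-\E\psi_n+c_n+o(1/n),
\]
with a nonrandom $c_n=O(1/n)$. In particular $R=1+o(1)$. Set
\[
\log\nu_n:=\log\ell_0+\Lambda_1(\alpha)/n-c_n+\gamma_2(\kappa_4-1)/n.
\]
As $\E s=0$, we obtain $\log\{\ell_A(\alpha+u)/(\nu_nR)\}=Y-\varrho u+o(|u|+1/n)$. Therefore
\[
\ell_A(\alpha+u)-\nu_nR=\ell_0(Y-\varrho u)+o(|Y|+|u|+1/n),
\]
and integration gives \eqref{J}.

By \eqref{J}, $J(\pm n^{-1/4})<0=J(0)$. Concavity makes $J$ negative for $|u|>n^{-1/4}$, and maximizing \eqref{J} gives the first part of \eqref{supJ}. By \eqref{slope},
\[
J(\pm\eta)=\int_0^{\pm\eta}\{e^{\Lambda(\alpha+u,0)}-\ell_0\}\,du+o(1)\le-c,
\]
because $\Lambda(\cdot,0)$ is strictly decreasing. Concavity then gives the second part.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}(i).} Since $R$ is a likelihood ratio, every conditional level $a(\cdot)$ satisfies
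\begin{equation}\label{dual}
\E B_A(a(A))=\E B_A(\alpha)+\E J(a(A)-\alpha)+\nu_n\{\E_{g_n}a(A)-\alpha\}.
\end{equation}
Off $\Ev$, $|J|$ is bounded by a constant, so $\Ev^c$ contributes $O(n^{-5})$ to the middle term. Put $V_n:=\delta_n^2/n+2\gamma_2^2(\kappa_4-1)^2/n^2$. Expanding the square and using \eqref{kkt},
\begin{align*}
\E Y^2&=\frac{\delta_n^2-(\E h_n)^2}n+\frac{2\gamma_2\E[(h_n-\E h_n)s^2]}{n^2}+\frac{2\gamma_2^2(\kappa_4-1)^2}{n^2}+O(n^{-3})\\
&=V_n(1+o(1)).
\end{align*}
Indeed, the cross term is $O(\delta_nn^{-2})=O(n^{-1/2}V_n)$, and $V_n\ge cn^{-2}$.

\emph{Upper bound on the envelope.} If $a(\cdot)$ is feasible in \eqref{env}, the last term of \eqref{dual} is nonpositive, since $g_n\in\G$. By \eqref{supJ},
\begin{equation}\label{up}
\Pi_n^*(\G,\lambda)\le\E B_A(\alpha)+\frac{\ell_0}{2\varrho}V_n(1+o(1)).
\end{equation}

\emph{A test attaining the bound.} Let $\tilde s:=s-\E_{g_n}s$, and note that $\E_{g_n}s=O(1/n)$. Define
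\[
U:=\frac1{n(n-1)}\sum_{i\ne j}\tilde s(X_i)\tilde s(X_j),\qquad u^*:=\frac{\bar h_n+\gamma_2U}{\varrho},
\]
and let $a^*(A)$ be $\alpha+u^*-n^{-3}$ truncated to $[0,1]$. For every $g\in\G$, \eqref{kkt} and $\gamma_2<0$ give
\[
\varrho\,\E_gu^*=\E_gh_n+\gamma_2(\E_g\tilde s)^2\le0,
\]
with equality at $g=g_n$.

The statistic $u^*$ is bounded, and changing one observation changes it by $O(1/n)$. By the bounded differences inequality (McDiarmid 1989), it deviates from its mean by more than $\min(\alpha,1-\alpha)/2$ with probability at most $2e^{-cn}$, under every $g$. Hence, for all $g\in\G$ and all $n$ beyond a threshold not depending on $g$,
\[
\E_ga^*\le\E_g(\alpha-n^{-3}+u^*-\E_gu^*)_+\le\alpha-n^{-3}+Ce^{-cn}\le\alpha.
\]
So $a^*$ is feasible in \eqref{env}. The same deviation bound gives
\[
\E_{g_n}a^*\ge\E_{g_n}\min(1,\alpha+u^*-n^{-3})\ge\alpha-O(n^{-3}).
\]

On $\Ev$ we have $U=\xi^2-(\kappa_4-1)/n+o(1/n)$. The truncation is inactive there, and by \eqref{kkt},
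\[
a^*-\alpha=Y/\varrho+O(\delta_n/n)+o(1/n).
\]
Thus \eqref{J} yields $J(a^*-\alpha)=\ell_0Y^2/(2\varrho)+o(Y^2+V_n)$. Inserting this into \eqref{dual} proves the reverse of \eqref{up}.

Finally, by \eqref{const},
\[
\frac{\ell_0}{2\varrho}V_n=\frac{\tau\beta'(\tau)}{2n}\Big\{d_n+\frac{z^2(\kappa_4-1)^2}{32n}\Big(1-\frac{2\tau z}{\sinh(2\tau z)}\Big)^2\Big\}.
\]
Adding Lemma~\ref{weights} completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}(ii) and (iii).} On $\Ev$, the conditional power of $\phi^\circ$ is $\Psi(\alpha,\mu,m)+O(n^{-3})$, with $m=m(w(1),b)$ and $\mu=\|b\|+O(n^{-2})$. By \eqref{moments}, it equals $\beta(\tau\sqrt{1+\xi})+\beta_1(\tau)/n+o(1/n)$ for a continuous function $\beta_1$. Expand in $\xi$ and use $\E\xi=0$ and $\E\xi^2=(\kappa_4-1)/n$. This gives
\begin{equation}\label{pow}
\Pi_n(\phi^\circ,\lambda)=\beta(\tau)+\beta_2(\tau)/n+o(1/n)
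\end{equation}
with $\beta_2$ continuous. Replacing $n$ by $n+j$ at fixed $\lambda$ replaces $\tau$ by $\tau\sqrt{1+j/n}$, and (ii) follows.

For (iii), note that
\[
H(x,m(w,0))=\Phi(x)+\tfrac1{12}(x^3-3x)\Phi'(x)\sum_iw_i^4+O(n^{-2}).
\]
On $\Ev$, the test $\phi^*$ is therefore the test with weights $w(1)$ and conditional size
\[
\alpha-\frac{\kappa_4(z^3-3z)\Phi'(z)}{6n}+o(1/n).
\]
Since $\partial_a\Psi(\alpha,\tau,0)=\ell_0$, its conditional power is less than that of $\phi^\circ$ by $\ell_0\kappa_4(z^3-3z)\Phi'(z)/(6n)+o(1/n)$. The identity $\ell_0\Phi'(z)=\beta'(\tau)\coth(\tau z)/2$ gives (iii).\hfill$\square$

\section{Proofs of Proposition~\ref{prop} and Corollary~\ref{cor}}

\noindent\textbf{Proof of Proposition~\ref{prop}.} Put $y_n:=f_0(1+\gamma_1s/n)$, so that
\[
\delta_n^2=n^2\inf_{q\in\K}\int(y_n-q)^2/f_0.
\]

(i) The choice $\psi=0$ gives $\delta_n^2\le\gamma_1^2(\kappa_4-1)$. If $\G=\{f_0\}$, only constants are admissible, and $\psi=0$ is optimal because $\E s=0$.

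(ii) It suffices to show that $y_n\in\K$ for large $n$. This is clear for $\G=\Sy$. For $\G=\F$, note that $|s'(x)|\le2k^2\Gamma^{-1}\sin x$ on $(0,\pi)$. Hence $c\cos x+\log(1+\gamma_1s(x)/n)$ is nonincreasing for large $n$, and by (B) so is $\log y_n$.

(iii) Consider any sequence of sample sizes tending to infinity, with values of $\tau$ in a compact set. Pass to a subsequence along which $h_n$ has a weak-$*$ limit $h$ in $L^\infty$. By \eqref{kkt}, $\int hf_0=0$ and $\int hg\le0$ for all $g\in\F$. Approximating uniform densities on $[-x,x]$ by members of $\F$ shows that $K(x):=\int_0^xh\le0$ on $[0,\pi]$.

Write $f_0(x)=\sigma((x,\pi])$ a.e.\ on $(0,\pi)$, where $\sigma$ is a positive measure on $(0,\pi]$. It has full support because $f_0$ is strictly decreasing. Fubini's theorem gives $\int K\,d\sigma=\int_0^\pi hf_0=0$. As $K$ is continuous and nonpositive, $K=0$, and so $h=0$. By \eqref{kkt}, $\E[h_n\psi_n]=-n\E h_n\ge0$. Therefore
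\[
\delta_n^2=\gamma_1\E[h_ns]-\E[h_n\psi_n]\le\gamma_1\E[h_ns]\to0.
\]

(iv) Every admissible $\psi$ is nonincreasing on the interval in question. The strictly increasing function $\gamma_1s$ is at a positive $L^2$ distance from such functions, and this distance does not depend on $n$.

(v) Let $\eta_n:=n^{-1/r}$. From $y_n'/y_n=-\varphi_{f_0}+\gamma_1s'/(n+\gamma_1s)$ and $|s'|\le C\sin x$, we obtain the following on $(0,\pi)$, for suitable constants:
\begin{itemize}
\item $y_n'\ge c/n$ for $|x-x_0|\le c\eta_n$;
\item $y_n'\le C/n$ everywhere;
\item $y_n'\le-n^{-1}\sin x$ for $|x-x_0|\ge C\eta_n$.
\end{itemize}
By the first property, the squared $L^2$ distance from $y_n$ to any nonincreasing function is at least $c\eta_n^3/n^2$. Conversely, take $q(x):=\min_{[0,|x|]}y_n$, which lies in $\K$. By the other two properties, $0\le y_n-q\le C\eta_n/n$, and $q=y_n$ on $[0,\pi]$ outside an interval of length $O(\eta_n)$. As $f_0$ is bounded above and away from zero, $\delta_n^2\asymp\eta_n^3$.\hfill$\square$

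\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.} Clearly $N^*\le N^\circ$. The envelope is nondecreasing in $n$, because observations may be discarded. By Theorem~\ref{main}(i), Proposition~\ref{prop}(i) and \eqref{pow}, it tends to $\beta(\tau)$ when $\lambda\sqrt{n\Gamma}\to\tau>0$. Hence $n:=N^*(\lambda)$ satisfies $\tau:=\lambda\sqrt{n\Gamma}\to\tau_0$ as $\lambda\to0$. By Theorem~\ref{main}(i) and (ii),
\[
\Pi_{n+j}(\phi^\circ,\lambda)\ge\beta_0+\frac{\tau\beta'(\tau)}{2n}\{j-d_n+o(1)\}.
\]
This exceeds $\beta_0$ for small $\lambda$ as soon as $j>\limsup d_n$. Now apply Proposition~\ref{prop}(i)--(iii).\hfill$\square$

\section{Proof of Theorem~\ref{lower}}

An index $j\in\{1,2\}$ refers to quantities computed with $\tau_j$, and $\Ev$ now denotes the intersection of the two events of Lemma~\ref{good}. Let $\phi$ have level $\alpha$ on $\G$. Let $a=a(A):=\E^0\phi$ be its conditional level and $P_j:=\E^0[L_j\phi]$ its average conditional power. Write ${\rm gap}_j:=\Pi_n^*(\G,\lambda_j)-\Pi_n(\phi,\lambda_j)$. We may assume ${\rm gap}_1\le n^{-2}$.

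\emph{Step 1: reduction to a conditional bound.} We have $\Pi_n^*(\G,\lambda_1)\ge\E B_{A,1}(\alpha)$. Thus \eqref{dual} and \eqref{supJ} give
\[
{\rm gap}_1\ge-\E J_1(a-\alpha)\ge c\,\PP_{f_0}(\Ev\cap\{a\notin I\})-o(1).
\]
So $\Ev\cap\{a\in I\}$ has probability at least $1/2$ for large $n$. Since $a(\cdot)$ is feasible in \eqref{env}, we also have ${\rm gap}_j\ge\E[B_{A,j}(a)-P_j]$, and the integrand is nonnegative. It is therefore enough to prove that, on $\Ev\cap\{a\in I\}$,
\begin{equation}\label{goal}
\sum_{j=1}^2\{B_{A,j}(a)-P_j\}\ge cn^{-2}.
\end{equation}

\emph{Step 2: the two optimal tests disagree.} Let $w^{(j)}:=b^{(j)}/\|b^{(j)}\|$ and $W_j:=\langle w^{(j)},\varepsilon\rangle$. Let $\phi_j$ be the test of conditional size $a$ that rejects for large $|W_j|$, and let $x_j$ be its critical value. Write $\sigma:=(|S_i|)_i$, and let $\sigma^3_\perp$ be the component of $(|S_i|^3)_i$ orthogonal to $\sigma$. Coordinatewise,
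\[
w^{(j)}=\frac{\sigma}{\|\sigma\|}+\frac{\lambda_j^2}{3}\frac{\sigma_\perp^3}{\|\sigma\|}+O(n^{-5/2}).
\]
Hence $w^{(2)}-w^{(1)}$ has coordinates $O(n^{-3/2})$ and norm
\[
\frac{(\tau_2^2-\tau_1^2)(\kappa_6-\kappa_4^2)^{1/2}}{3n}(1+o(1)).
\]
We can thus write $w^{(2)}=w^{(1)}\cos\omega+e\sin\omega$, where $\omega\asymp1/n$ is positive and $e$ is a unit vector orthogonal to $w^{(1)}$ with coordinates $O(n^{-1/2})$. By Lemma~\ref{edge}(b), $x_2-x_1=O(n^{-2})$, and both critical values stay in a compact subset of $(0,\infty)$.

Put $Z:=\langle e,\varepsilon\rangle$ and $T:=(x_1-2\omega,x_1-\omega]$. For fixed $t\in\R$, apply Lemma~\ref{edge}(a) with $w=w^{(1)}$ and $v=te$, for which $\mu=0$. This gives
\begin{align*}
\E^0\big[e^{tZ}\mathbf 1\{W_1\in T\}\big]&=\Big(\prod_i\cosh(te_i)\Big)\PP^{te}(W_1\in T)\\
&=e^{t^2/2}\,\Phi'(x_1)\,\omega\,(1+o(1)).
\end{align*}
By the continuity theorem for moment generating functions, the law of $Z$ given $W_1\in T$ tends to the standard normal law. This holds along every sequence of samples in $\Ev$ and of levels in $I$, hence uniformly. The event $\mathcal D:=\{W_1\in T,\ Z>4\}$ therefore has $\PP^0(\mathcal D)\ge c/n$. On $\mathcal D$, for large $n$,
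\[
0<W_1\le x_1-\omega,\qquad W_2=W_1\cos\omega+Z\sin\omega\ge x_1+2\omega-O(\omega^2)\ge x_2+\omega .
\]

\emph{Step 3: conclusion.} On $\mathcal D$ we have $\phi_1=0$ and $\phi_2=1$. Let $l_j$ be the value of $L_j$ at $|W_j|=x_j$. By \eqref{LR} and \eqref{moments}, $|L_j-l_j|\ge c\omega$ on $\mathcal D$ for both $j$. Since $\phi$ and $\phi_j$ have the same conditional size,
\[
B_{A,j}(a)-P_j=\E^0[(L_j-l_j)(\phi_j-\phi)]=\E^0\big[|L_j-l_j|\,|\phi_j-\phi|\big].
\]
On $\mathcal D$ we have $|\phi_1-\phi|+|\phi_2-\phi|=1$. The sum in \eqref{goal} is thus at least $c\,\omega\,\PP^0(\mathcal D)\ge cn^{-2}$.\hfill$\square$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. and Pewsey, A. (2011). Sine-skewed circular distributions. \emph{Statist. Papers} 52, 683--707.
\item Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4, 108--156.
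\item Ameijeiras-Alonso, J., Ley, C., Pewsey, A. and Verdebout, T. (2021). On optimal tests for circular reflective symmetry about an unknown central direction. \emph{Statist. Papers} 62, 1651--1674.
\item Anastasiou, A., Ley, C. and Loizidou, S. (2025). Construction of optimal tests for symmetry on the torus and their quantitative error bounds. arXiv:2510.06055; to appear in \emph{Bernoulli}.
\item Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Internat. Statist. Rev.} 49, 169--175.
\item Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3, 1189--1242.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.
\item Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.
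\item Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Ann. Math. Statist.} 19, 495--516.
\item Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.} 20, 28--45.
\item Ley, C. and Verdebout, T. (2014). Simple optimal tests for circular reflective symmetry about a specified median direction. \emph{Statist. Sinica} 24, 1319--1339. Preprint version: arXiv:1303.6584.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Pewsey, A. (2004). Testing for circular reflective symmetry about a known median axis. \emph{J. Appl. Statist.} 31, 575--585.
\item Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}, 167--196. Academia, Prague.
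\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley, Chichester.
\item Umbach, D. and Jammalamadaka, S. R. (2009). Building asymmetry into circular distributions. \emph{Statist. Probab. Lett.} 79, 659--663.
\end{list}

\end{document}
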